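\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{condition}[theorem]{Condition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Minimax Change Point Detection and Localization for Functional Autoregressive Processes on the Sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}

Many records in climate science and geophysics are sequences of maps over a sphere, and the mechanism that links one map to the next need not stay the same throughout the record. Two questions then arise: how weak a change can be while remaining detectable, and how precisely it can be dated.

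For changes in the mean of independent observations, both questions have been studied in depth. The scalar case is treated in \cite{VFLR}, and detection boundaries in high dimension are given in \cite{LGS,PCV}. The accuracy of dating a single break in many series is analyzed in \cite{KL,WSam,WShao}, under Sobolev constraints in \cite{FP}, and with sharp sparsity transitions in \cite{RPR}. For changes in the coefficients of a vector autoregression, penalized methods are available \cite{SS,WYRW}. Their guarantees deteriorate with the number of non-zero coefficients, which in a functional model may be infinite.

On the sphere, recent work addresses changes in the mean \cite{CMV}, spatially varying change points \cite{SL} and change regions \cite{SCW}. The spherical functional autoregressive model SPHAR($p$) was introduced in \cite{CM}, and its change point version is due to Spoto, Caponera and Brutti \cite{SCB}. Theirs is the closest work to ours and, as far as we know, the only one on this problem. Let $n$ be the sample size, $K$ the number of change points, $\Delta$ their minimal spacing, $\kappa$ the smallest squared Hilbert--Schmidt norm of a jump, and $L$ the number of observed multipoles. The main theorem of \cite{SCB} requires a spacing, and gives an error bound, of order at least $K^2p^3L\log(pL)/\kappa$ (see Remark \ref{rem:comp}). This quantity diverges with the resolution, and no lower bound is given.

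In this paper we determine the minimax detection boundary and localization rate, for every $L\le\infty$. Suppose that the jumps have nuclear norm at most $R$, nuclearity being the smoothness assumption of \cite{SCB}, and put
\[
\rho_*=\frac1\kappa+\min\Big\{\frac{L}{\Delta\kappa^2},\ \frac{R^2}{\Delta^2\kappa^4}\Big\}.
\]
Fix the order $p$ and a stability bound. We show that $K$ can be recovered with probability $1-\delta$ if and only if $\Delta\gtrsim\rho_*\log(n/(\delta\Delta))$, and that the optimal localization error is then of order $\rho_*\log(K/\delta)$. Thus the factor $K^2$ disappears from the signal-to-noise condition, the rates stay finite at infinite resolution, and strong changes are dated exactly. The noise spectra of different segments need not be comparable. These rates follow from a general bound, attained by an estimator that knows neither $K$ nor the sizes or shapes of the jumps. Not knowing the shapes costs an iterated logarithm in the detection condition, and we prove that this cost is unavoidable.

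Several ingredients come from earlier work. Recovering Gaussian autocorrelations from signs is classical \cite{Kedem}, and related ordinal statistics are used for change detection in \cite{BMS}. Projection on a soft-thresholded contrast computed from a split sample is taken from \cite{WSam}. Scanning windows from the narrowest upward follows \cite{BCF,PCV}, and local refitting is used in \cite{VFLR}. Our concentration bound rests on a Gaussian H\"older inequality from \cite{CDP}. The lower bounds use the second moment method of nonparametric testing \cite{IS}, with one hidden coordinate per group, a device also used in \cite{RPR}. Our detection exponents have the same form as those for Besov alternatives in Gaussian white noise \cite{LS}, where the iterated logarithm was found in \cite{Spok}.

Section \ref{sec:model} describes the model. Section \ref{sec:main} defines the estimator and states the main results, and Section \ref{sec:theory} gives the propositions on which they rest. Section \ref{sec:rates} works out the rates in three settings. Auxiliary lemmas are in Appendix \ref{app:aux}, and all remaining proofs are in Appendix \ref{app:proofs}.

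\section{Model Specification and Assumptions}\label{sec:model}

\subsection{Model Components}

We use the model of \cite{SCB}. Let $\{Y_{\ell,m}\}$ be the real spherical harmonics, and let
\[
T_k(x,t)=\sum_{\ell\ge0}\sum_{m=-\ell}^{\ell}a^{(k)}_{\ell,m}(t)Y_{\ell,m}(x),\qquad k=0,\dots,K,
\]
be independent, centered, isotropic and stationary spherical autoregressions of order at most $p$. Their harmonic coefficients satisfy
\[
a^{(k)}_{\ell,m}(t)=\sum_{j=1}^p\phi^{(k)}_{\ell;j}\,a^{(k)}_{\ell,m}(t-j)+a^{(k)}_{\ell,m;Z}(t),\qquad t\in\mathbb Z.
\]
Here $\phi^{(k)}_{\ell;j}$ is an eigenvalue, of multiplicity $2\ell+1$, of the autoregressive operator at lag $j$. We write $\bm\phi^{(k)}_\ell=(\phi^{(k)}_{\ell;1},\dots,\phi^{(k)}_{\ell;p})'$.

\subsection{Spherical Change Point Autoregressive Model}

All time intervals are intervals of integers. Given $1=\eta_0<\eta_1<\dots<\eta_{K+1}=n+1$, we observe
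\[
a_{\ell,m}(t)=a^{(k)}_{\ell,m}(t),\qquad t\in[\eta_k,\eta_{k+1}),\quad 0\le\ell<L,\quad |m|\le\ell,
\]
where $L\in\{1,2,\dots\}\cup\{\infty\}$. For $k=1,\dots,K$, define
\[
\bm D^{(k)}_\ell=\bm\phi^{(k)}_\ell-\bm\phi^{(k-1)}_\ell,\qquad
\kappa_k=\sum_{\ell<L}(2\ell+1)\|\bm D^{(k)}_\ell\|_2^2,
\]
and $\Delta_k=\min\{\eta_k-\eta_{k-1},\eta_{k+1}-\eta_k\}$. We assume $\kappa_k>0$.

\subsection{Assumptions}

The following conditions hold throughout, for every $k$.

\begin{condition}[Gaussianity]\label{c:gauss}
The innovations $a^{(k)}_{\ell,m;Z}(t)$ are independent $N(0,C^{(k)}_{\ell;Z})$ variables, with $C^{(k)}_{\ell;Z}>0$ and $\sum_\ell(2\ell+1)C^{(k)}_{\ell;Z}<\infty$.
\end{condition}

\begin{condition}[Causality]\label{c:causal}
No polynomial $1-\sum_j\phi^{(k)}_{\ell;j}z^j$ vanishes on $|z|\le1$.
\end{condition}

\begin{condition}[Nuclearity]\label{c:nuc}
$\sum_\ell(2\ell+1)\|\bm\phi^{(k)}_\ell\|_2<\infty$.
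\end{condition}

These are Conditions 2.4--2.6 of \cite{SCB}. We need no counterpart of their Condition 2.1, which restricts the ratios of the noise spectra.

\subsection{Stability Measure}

Fix $\mu\ge2$ such that
\begin{equation}\label{eq:mu}
\mu^{-1}\le\Big|1-\sum_{j=1}^p\phi^{(k)}_{\ell;j}z^j\Big|^2\le\mu\qquad\text{for all }|z|=1\text{ and all }k,\ell .
\end{equation}
Such a $\mu$ exists by Condition \ref{c:causal}, because $\bm\phi^{(k)}_\ell\to0$ as $\ell\to\infty$. Besides $p$, it is the only model quantity that the estimator uses. Unless stated otherwise, constants depend on $\mu$ only.

\section{Estimation and Main Results}\label{sec:main}

Isotropy provides $2\ell+1$ independent copies of each autoregression, so the sample can be split over $m$ without regard to the serial dependence. For $\ell\ge1$, fix three disjoint sets $G^1_\ell,G^2_\ell,G^3_\ell\subset\{-\ell,\dots,\ell\}$ of size $g_\ell=\lfloor(2\ell+1)/3\rfloor$. The monopole cannot be split, and we set $G^i_0=\{0\}$ and $g_0=1$. Note that $g_\ell\ge(2\ell+1)/5$. For $1\le j\le p$ and $j<t\le n$, let
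\[
U^i_{\ell,j}(t)=\frac1{\sqrt{2\mu^2g_\ell}}\sum_{m\in G^i_\ell}\sign\big(a_{\ell,m}(t)\,a_{\ell,m}(t-j)\big).
\]
We write $U^i_j(t)=(U^i_{\ell,j}(t))_{\ell<L}$, and $\bar U^i_j(B)$ for its average over $t\in B$.

A \emph{scale} is a number $h\in\{p,2p,4p,\dots\}$. A \emph{window} of scale $h$ and center $b\in h\mathbb Z$ is an interval $W=[b-3h,b+3h)\subset[1,n]$. Its two \emph{blocks} are
\[
B^-=[b-2h,b-h),\qquad B^+=[b+2h,b+3h).
\]
Fix $\delta\in(0,1/2]$ and a probability mass function $\omega$ on the positive integers. The default choice is $\omega(2^i)=1/((i+1)(i+2))$ for $i\ge0$. By convention, $\omega(0)=1$. A \emph{rule} is a pair $(j,d)$ with $1\le j\le p$, $d\ge0$ and $\omega(d)>0$.

\begin{definition}[Scores]\label{def:score}
Consider a window of scale $h$ and a rule $(j,d)$. If $d=0$, let $w=(1,0,0,\dots)$. If $d\ge1$, let $X=\sqrt{h/2}\,\{\bar U^1_j(B^+)-\bar U^1_j(B^-)\}$, put $\hat\theta_0=0$, and for $1\le\ell<L$ put
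\begin{equation}\label{eq:soft}
\hat\theta_\ell=\sign(X_\ell)(|X_\ell|-\lambda_\ell)_+,\qquad
\lambda_\ell=\begin{cases}0,&\ell<d,\\ \sqrt{8\log(e\ell/d)},&\ell\ge d.\end{cases}
\end{equation}
Then let $w=\hat\theta/\|\hat\theta\|_2$, with $w=0$ if $\hat\theta=0$. In both cases, set $y^\pm=\ip{w}{\bar U^2_j(B^\pm)}$. The score of the rule is
\[
Q=|y^+-y^-|-6\gamma(h,d),\qquad \gamma(h,d)^2=\frac2h\log\frac{8pn^2}{\delta\,\omega(d)\,h^2}.
\]
The window is active if some rule has a positive score.
\end{definition}

\begin{definition}[Estimator]\label{def:est}
\emph{Step 1.} Go through the active windows by increasing scale, and from left to right within a scale. Keep each window that is disjoint from those already kept. Let $\tilde\eta_1<\dots<\tilde\eta_{\hat K}$ be the centers of the kept windows, and put $\tilde\eta_0=1$ and $\tilde\eta_{\hat K+1}=n+1$.

\emph{Step 2.} For $k=1,\dots,\hat K$, let $h$ be the largest scale not exceeding $\frac18\min\{\tilde\eta_k-\tilde\eta_{k-1},\tilde\eta_{k+1}-\tilde\eta_k\}$, and let $b$ be a multiple of $h$ nearest to $\tilde\eta_k$. In this window take a rule $(j,d)$ of largest score, and change the sign of $w$ if necessary so that $y^+\ge y^-$. Let $\tau$ be whichever of $(2y^-+y^+)/3$ and $(y^-+2y^+)/3$ is larger in absolute value. Set
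\[
\hat s_k\in\operatorname*{argmin}_{b-h\le s\le b+2h}\ \sum_{t=b-h}^{s-1}\big\{\ip{w}{U^3_j(t)}-\tau\big\},\qquad
\hat\eta_k=\hat s_k-j\,\mathbf 1\{\tau>0\}.
\]
Ties are broken in a fixed way. If a step is undefined, the output is arbitrary.
\end{definition}

\begin{remark}
Formula \eqref{eq:soft} is a LASSO whose penalty grows with the multipole. Even if $L=\infty$, the vector $w$ has finite support almost surely (Lemma \ref{l:dev}). For finite $L$ and the default $\omega$, only the cutoffs $d<2L$ matter, and partial sums give the estimator in $O(npL^2)$ operations.
\end{remark}

The difficulty of a change depends on how far it extends into the high multipoles. Let $C_0,C_1\ge1$ be the constants specified in Appendix \ref{app:scores}.

\begin{definition}[Admissible cutoff]\label{def:adm}
An integer $d\ge1$ is admissible for the $k$-th change point if
\begin{equation}\label{eq:adm}
\mathcal T_k(d):=\sum_{d\le\ell<L}\sqrt{(2\ell+1)\log(e\ell/d)}\;\|\bm D^{(k)}_\ell\|_2\le\frac{\kappa_k\sqrt{\Delta_k}}{C_0\,p}.
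\end{equation}
\end{definition}

Every $d\ge L$ is admissible. If $L=\infty$, every large $d$ is admissible by Condition \ref{c:nuc}.

\begin{condition}[Signal-to-noise ratio]\label{c:snr}
For each $k=1,\dots,K$ there is an admissible $d_k$ with $\omega(d_k)>0$ such that $\Delta_k\ge\max\{128p,\,C_1\rho_k\psi_k\}$, where
\[
\rho_k=\frac p{\kappa_k}\Big(1+\frac{p\,d_k}{\Delta_k\kappa_k}\Big),\qquad
\psi_k=\log\frac{pn}{\delta\,\omega(d_k)\,\Delta_k}.
\]
\end{condition}

\begin{theorem}\label{th:main}
Let $L\le\infty$ and $K\ge0$, and assume Conditions \ref{c:gauss}--\ref{c:nuc} and \ref{c:snr}. With probability at least $1-\delta$, the estimator of Definition \ref{def:est} satisfies
\[
\hat K=K\qquad\text{and}\qquad|\hat\eta_k-\eta_k|\le C\rho_k\log(pK/\delta),\quad k=1,\dots,K,
\]
where $C$ depends only on $\mu$. In particular, $\hat\eta_k=\eta_k$ whenever this bound is smaller than one.
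\end{theorem}

\begin{proof}
On the event of Proposition \ref{p:scores}, whose probability is at least $1-2\delta/3$, Proposition \ref{p:count} gives $\hat K=K$. Apply Proposition \ref{p:loc} with $x=C_2\rho_k\log(90pK/\delta)$ and sum over $k$.
\end{proof}

We next show that these rates are optimal. Fix $p,\mu,n,L$, an integer $\Delta\le n$, and numbers $\kappa>0$, $\beta\ge0$, $R>0$. We allow $R=\infty$ if $L<\infty$. Let $\mathcal C$ be the class of models of Section \ref{sec:model}, with any number of change points, in which every segment has length at least $\Delta$ and every jump satisfies
\[
\kappa_k\ge\kappa,\qquad\sum_{\ell<L}(2\ell+1)^{1+\beta}\|\bm D^{(k)}_\ell\|_2\le R.
\]
The case $\beta=0$ is a bound on the nuclear norm. Define
\[
d_*=\min\Big\{L,\Big(\frac{R^2}{\Delta\kappa^2}\Big)^{1/(1+2\beta)}\Big\},\qquad
\rho_*=\frac1\kappa+\frac{d_*}{\Delta\kappa^2},\qquad \psi=\log\frac n{\delta\Delta}.
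\]
Let $\mathcal S$ be the set of finitely supported real sequences $(\varphi_\ell)_{\ell<L}$ with
\[
\max_\ell|\varphi_\ell|\le\tfrac16,\qquad\sum_\ell(2\ell+1)\varphi_\ell^2=\kappa,\qquad\sum_\ell(2\ell+1)^{1+\beta}|\varphi_\ell|\le R.
\]
The lower bounds assume $\mathcal S\ne\emptyset$, which ensures that a jump of size $\kappa$ is possible. This holds, for example, if $\kappa\le\min\{R^2,1/36\}$, or if $R=\infty$ and $\kappa\le L^2/36$.

\begin{theorem}\label{th:minimax}
Let $\Delta\ge128p$ and $\delta\le1/64$. There are $C=C(p,\mu)$ and an absolute constant $c>0$ such that the following hold.
\begin{enumerate}
\item[(a)] If $\Delta\ge C\rho_*\psi$, then the estimator with a suitable point mass $\omega$ satisfies
\[
\hat K=K,\qquad\max_k|\hat\eta_k-\eta_k|\le C\rho_*\log(K/\delta)
\]
with probability at least $1-\delta$ under every model in $\mathcal C$. With the default $\omega$, the same holds if $\Delta\ge C\rho_*\{\psi+\log\log(e+d_*)\}$.
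\item[(b)] If $\mathcal S\neq\emptyset$, $n\ge4\Delta$ and $\Delta\le c\rho_*\psi$, then every estimator has $P(\hat K\ne K)>\delta$ under some model in $\mathcal C$.
\item[(c)] If $\mathcal S\neq\emptyset$, $K\ge1$ and $n\ge2(K+1)\Delta$, then every estimator, even one that knows $K$, has
\[
P\Big(\max_k|\hat\eta_k-\eta_k|\ge\tfrac12\big\lfloor\min\{\Delta,\ c\rho_*\log(K/\delta)\}\big\rfloor\Big)>\delta
\]
under some model in $\mathcal C$ with $K$ change points.
\end{enumerate}
Parts (b) and (c) hold even if the noise spectrum is known and does not change.
\end{theorem}

Part (a) is a specialization of Theorem \ref{th:main}, while (b) and (c) rest on Proposition \ref{p:prior}. The proof is in Appendix \ref{app:minimax}.

\begin{remark}[Comparison with Theorem 3.4 of \cite{SCB}]\label{rem:comp}
In the notation of \cite{SCB}, the required spacing and the error bound are both at least a multiple of $K^2C_L/\kappa_L$. The jump size $\kappa_L$ is unweighted in the statement there, but carries weights $\alpha_\ell$ in the proof. We use the weighted version, since only that one makes the bound invariant under rescaling of the field. Put $S=\sum_{\ell<L}(2\ell+1)\alpha_\ell$ and $\kappa=\min_k\kappa_k$. Their tuning gives $C_L\gtrsim\max\{C_\Phi,1\}\,p^3LS\log(pL)$, while $\kappa_L\le S\min\{\kappa,4C_\Phi\}$. Both quantities are therefore at least of order
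\[
K^2p^3L\log(pL)\max\{1,1/\kappa\}.
\]
With $\omega$ concentrated at $L$, Condition \ref{c:snr} asks only for $\Delta\ge128p$ and $\Delta\kappa\gtrsim p(\psi'+\sqrt{L\psi'})$, where $\psi'=\log(pn/(\delta\Delta))$. Fix $\mu$, and let $\delta$ be a negative power of $pL$ as in \cite{SCB}. Up to constants, their condition then implies ours whenever $\log(n/\Delta)\lesssim K^2p^2L\log(pL)$, and under it our error is $O(p\log(pKL)/\kappa)$. No restriction on $n/\Delta$ appears in \cite{SCB}, where the deviation bounds concern one fixed interval, but Theorem \ref{th:minimax}(b) shows that the term $\log(n/\Delta)$ is necessary.
\end{remark}

\section{Theoretical Results}\label{sec:theory}

Let $r^{(k)}_\ell$ be the autocorrelation function of $a^{(k)}_{\ell,m}$, and let $\nu^{(k)}_j$ be the vector with entries
\[
\nu^{(k)}_{\ell,j}=\sqrt{\frac{g_\ell}{2\mu^2}}\ \frac2\pi\arcsin r^{(k)}_\ell(j),\qquad \ell<L.
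\]
The arcsine law for Gaussian pairs and the independence of the segments give
\begin{equation}\label{eq:mean}
\E U^i_j(t)=\begin{cases}\nu^{(k)}_j&\text{if }t-j,\,t\in[\eta_k,\eta_{k+1}),\\ 0&\text{if }t-j\text{ and }t\text{ lie in different segments.}\end{cases}
\end{equation}
Let $\mathcal W_k$ be the set of windows with $\Delta_k/256<h\le\Delta_k/4$ and $|b-\eta_k|\le h$. There are at most six such scales and three centers per scale, so $|\mathcal W_k|\le18$. Every such pair $(b,h)$ satisfies
\begin{equation}\label{eq:sides}
[b-3h,b-h)\subset[\eta_{k-1},\eta_k),\qquad[b+h,b+3h)\subset[\eta_k,\eta_{k+1}).
\end{equation}

\subsection{On the Scores}

\begin{proposition}\label{p:scores}
Under the assumptions of Theorem \ref{th:main}, there is an event $\mathcal E$ of probability at least $1-2\delta/3$ on which:
\begin{enumerate}
\item[(i)] $|y^\pm-\ip{w}{\E\bar U^2_j(B^\pm)}|\le\gamma(h,d)$ for every window and every rule;
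\item[(ii)] for every $k$ and every window in $\mathcal W_k$, the largest score exists and is at least $c_1/\sqrt{\rho_k}$, where $c_1>0$ is a constant.
\end{enumerate}
\end{proposition}

Part (ii) does not require $w$ to be a consistent estimate of the direction of the jump. A small correlation with that direction suffices, and this is why the estimator works down to the detection boundary.

\subsection{On the Estimated Partition}

\begin{proposition}\label{p:count}
On $\mathcal E$ we have $\hat K=K$, and the $k$-th window of Step 2 belongs to $\mathcal W_k$ for every $k$.
\end{proposition}

\begin{proposition}\label{p:loc}
There is a constant $C_2$ such that, for every $k$ and $x>0$,
\[
P\big(\mathcal E\cap\{|\hat\eta_k-\eta_k|\ge x\}\big)\le30p\,e^{-x/(C_2\rho_k)}.
\]
\end{proposition}

By \eqref{eq:mean}, the $j$ sign products that straddle a change point have mean zero, which may be far from the means on both sides. Keeping $\tau$ away from zero assigns all of them to one known side. For this reason the error bound has no additive term in $p$.

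\subsection{On Optimality}\label{sec:opt}

Fix one noise spectrum for all segments, and standardize the coefficients so that the innovations have unit variance. Let $P_0$ be the law of white noise. A \emph{$\varphi$-segment} is a stationary segment with $\bm\phi_\ell=(\varphi_\ell,0,\dots,0)'$ for $\ell<L$ and $\bm\phi_\ell=0$ otherwise. It satisfies \eqref{eq:mu} if $\max_\ell|\varphi_\ell|\le1/6$. For a prior $\Pi$ on $\varphi$, let $\Lambda_t$ be the $\Pi$-average of the likelihood ratio, with respect to $P_0$, of $t$ consecutive observations from a $\varphi$-segment.

\begin{proposition}\label{p:prior}
If $\Delta\ge18$ and $\mathcal S\ne\emptyset$, there is a finitely supported prior on $\mathcal S$ with
\[
H:=\log\E_0\Lambda_{2\Delta}^2\le\max\{1/2,\ C_3\Delta/\rho_*\},
\]
where $C_3$ is an absolute constant.
\end{proposition}

\begin{proposition}\label{p:adapt}
Let $L=\infty$, $\beta\ge0$, $\Delta\ge18$ and $n\ge4\Delta$. For every sufficiently large integer $I$ there are $I$ pairs $(\kappa,R)$, each with $d_*\ge2^I$ and $\Delta\ge c\rho_*\log\log d_*$, such that every estimator has $P(\hat K\ne K)>1/8$ under some model in the union of the corresponding classes. Here $c>0$ is absolute.
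\end{proposition}

If $\Delta\ge128p$, the quantities $n/\Delta$ and $\delta$ are fixed, and $I$ is large, then each of these classes satisfies the first condition of Theorem \ref{th:minimax}(a). The iterated logarithm in the second condition is therefore the price of not knowing the class.

\section{Explicit Rates}\label{sec:rates}

In this section $p$ and $\mu$ are fixed, and the side conditions of Theorem \ref{th:minimax} are in force.

\medskip\noindent\textbf{Finite resolution.} For $L<\infty$ and $R=\infty$, the detection boundary and the minimax error are
\[
\Delta\kappa\asymp\psi+\sqrt{L\psi}\qquad\text{and}\qquad\Big(\frac1\kappa+\frac L{\Delta\kappa^2}\Big)\log\frac K\delta .
\]

\noindent\textbf{Infinite resolution.} For $L=\infty$ and $\beta=0$, they are
\[
\Delta\kappa\asymp\psi+(R^2\Delta\psi)^{1/4}\qquad\text{and}\qquad\Big(\frac1\kappa+\frac{R^2}{\Delta^2\kappa^4}\Big)\log\frac K\delta .
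\]
With $R$, $\delta$ and $n/\Delta$ fixed, there are three regimes.
\begin{center}
\begin{tabular}{ll}
\hline
Jump size&Best possible result\\ \hline
$\kappa\ll\Delta^{-3/4}$&$K$ cannot be recovered\\
$\Delta^{-3/4}\ll\kappa\lesssim\Delta^{-2/3}$&error of order $\Delta^{-2}\kappa^{-4}$\\
$\kappa\gtrsim\Delta^{-2/3}$&error of order $\kappa^{-1}$\\ \hline
\end{tabular}
\end{center}
For general $\beta$, the two critical exponents are $(3+4\beta)/(4+4\beta)$ and $(2+2\beta)/(3+2\beta)$.

For $\beta=0$, the class contains jumps carried by a single multipole of order $R^2/\kappa$, so a method based on truncation needs $L\gtrsim R^2/\kappa$. Even with the best truncation, the bound of \cite{SCB} thus requires $\kappa\gtrsim\Delta^{-1/2}$ and is at least of order $\kappa^{-2}$.

\medskip\noindent\textbf{Changes in few multipoles.} Suppose that $L<\infty$ and that each jump affects at most $s$ multipoles, a setting proposed in \cite{SCB}. By Cauchy--Schwarz, $\mathcal T_k(d)^2\le s\kappa_k\log(eL/d)$ for $d\le L$. Hence every $d\ge eL\exp\{-\Delta\kappa/(C_0^2p^2s)\}$ is admissible. Once $\Delta\kappa$ exceeds a large multiple of $\psi+s\log(eL)$, we may take $d_k=1$, and the default estimator has error $O(\log(K/\delta)/\kappa)$.

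\section{Conclusions}

We have found the minimax detection boundary and localization rate for change points in SPHAR($p$) processes, as functions of $n$, $K$, $\Delta$, $\kappa$, $L$, $R$ and $\delta$. Nuclearity alone makes the problem solvable at infinite resolution. It also produces a range of jump sizes in which a change can be detected but cannot be dated at the parametric rate.

Some questions remain. We do not claim that the dependence on $p$ and $\mu$ is optimal. Our results concern a new estimator, and they do not decide how well penalized least squares can perform. The numerical constants are conservative, and we have not studied their calibration by simulation.

\begin{thebibliography}{99}
\bibitem{VFLR} N. Verzelen, M. Fromont, M. Lerasle, and P. Reynaud-Bouret, ``Optimal change-point detection and localization,'' \emph{Ann. Statist.}, vol. 51, 2023.
\bibitem{LGS} H. Liu, C. Gao, and R. J. Samworth, ``Minimax rates in sparse, high-dimensional change point detection,'' \emph{Ann. Statist.}, vol. 49, 2021.
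\bibitem{PCV} E. Pilliat, A. Carpentier, and N. Verzelen, ``Optimal multiple change-point detection for high-dimensional data,'' \emph{Electron. J. Stat.}, vol. 17, 2023.
\bibitem{KL} A. Korostelev and O. Lepski, ``On a multi-channel change-point problem,'' \emph{Math. Methods Statist.}, vol. 17, 2008.
\bibitem{WSam} T. Wang and R. J. Samworth, ``High dimensional change point estimation via sparse projection,'' \emph{J. R. Stat. Soc. B}, vol. 80, 2018.
\bibitem{WShao} R. Wang and X. Shao, ``Dating the break in high-dimensional data,'' \emph{Bernoulli}, vol. 29, 2023.
\bibitem{FP} A. Fischer and D. Picard, ``On change-point estimation under Sobolev sparsity,'' \emph{Electron. J. Stat.}, vol. 14, 2020.
\bibitem{RPR} M. Reale, C. Price, and B. Robertson, ``Sharp sparsity transitions for dating common mean breaks in panels,'' arXiv:2612.49789.
\bibitem{SS} A. Safikhani and A. Shojaie, ``Joint structural break detection and parameter estimation in high-dimensional nonstationary VAR models,'' \emph{J. Amer. Statist. Assoc.}, vol. 117, 2022.
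\bibitem{WYRW} D. Wang, Y. Yu, A. Rinaldo, and R. Willett, ``Localizing changes in high-dimensional vector autoregressive processes,'' arXiv:1909.06359.
\bibitem{CMV} A. Caponera, D. Marinucci, and A. Vidotto, ``Multi-scale CUSUM tests for time dependent spherical random fields,'' 2024.
\bibitem{SL} S. Shi-Jun and B. Li, ``Scalable changepoint detection for large spatiotemporal data on the sphere,'' arXiv:2602.12435.
\bibitem{SCW} D. Su, Y. Chen, and T. Wang, ``Detecting change regions on spheres,'' arXiv:2603.22071.
\bibitem{CM} A. Caponera and D. Marinucci, ``Asymptotics for spherical functional autoregressions,'' \emph{Ann. Statist.}, vol. 49, 2021.
\bibitem{SCB} F. Spoto, A. Caponera, and P. Brutti, ``Change point detection for functional autoregressive processes on the sphere,'' arXiv:2512.03255.
\bibitem{Kedem} B. Kedem, \emph{Binary Time Series}. Marcel Dekker, 1980.
\bibitem{BMS} A. Betken, G. Micali, and J. Schmidt-Hieber, ``Ordinal patterns based change points detection,'' arXiv:2502.03099.
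\bibitem{BCF} R. Baranowski, Y. Chen, and P. Fryzlewicz, ``Narrowest-over-threshold detection of multiple change points and change-point-like features,'' \emph{J. R. Stat. Soc. B}, vol. 81, 2019.
\bibitem{CDP} W.-K. Chen, N. Dafnis, and G. Paouris, ``Improved H\"older and reverse H\"older inequalities for Gaussian random vectors,'' \emph{Adv. Math.}, vol. 280, 2015.
\bibitem{IS} Yu. I. Ingster and I. A. Suslina, \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, 2003.
\bibitem{LS} O. V. Lepski and V. G. Spokoiny, ``Minimax nonparametric hypothesis testing: the case of an inhomogeneous alternative,'' \emph{Bernoulli}, vol. 5, 1999.
\bibitem{Spok} V. G. Spokoiny, ``Adaptive hypothesis testing using wavelets,'' \emph{Ann. Statist.}, vol. 24, 1996.
\bibitem{Tsy} A. B. Tsybakov, \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\end{thebibliography}

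\appendix
\section{Auxiliary Results}\label{app:aux}

\subsection{Deviation Bounds}

The first lemma shows that passing to signs preserves the size of a jump at each multipole, whatever the noise spectra.

\begin{lemma}\label{l:lip}
There is $A=A(\mu)\ge1$ such that, for all $k\ge1$ and $\ell<L$,
\[
A^{-1}(2\ell+1)\|\bm D^{(k)}_\ell\|_2^2\le\sum_{j=1}^p\big(\nu^{(k)}_{\ell,j}-\nu^{(k-1)}_{\ell,j}\big)^2\le A(2\ell+1)\|\bm D^{(k)}_\ell\|_2^2 .
\]
Moreover, all the vectors $\nu^{(k)}_j$, $k\ge0$, are square-summable.
\end{lemma}

\begin{lemma}\label{l:dev}
For fixed $i,j$ and any finitely supported real array $(c_{\ell,t})$,
\[
\E\exp\Big(\sum_{\ell,t}c_{\ell,t}\{U^i_{\ell,j}(t)-\E U^i_{\ell,j}(t)\}\Big)\le\exp\Big(\frac12\sum_{\ell,t}c_{\ell,t}^2\Big).
\]
Moreover, almost surely every vector $w$ in Definition \ref{def:score} has finite support.
\end{lemma}

\begin{lemma}\label{l:max}
Suppose that $\E\exp(z\sum_{t\in J}\varepsilon_t)\le e^{z^2|J|/2}$ for all real $z$ and all finite intervals $J$ of positive integers. Then, for $g,x>0$,
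\[
P\big(|\varepsilon_1+\dots+\varepsilon_u|\ge gu\text{ for some }u\ge x\big)\le5e^{-g^2x/576}.
\]
\end{lemma}

\subsection{An Oracle Inequality for the Direction}

\begin{lemma}\label{l:oracle}
Let $X_\ell=\theta_\ell+\xi_\ell$ for $1\le\ell<L$, where the $\xi_\ell$ are independent and $\E e^{z\xi_\ell}\le e^{z^2/2}$ for all real $z$. Define $\hat\theta$ by \eqref{eq:soft}. Suppose that $\Theta=\|\theta\|_2^2\in(0,\infty)$ and $\sum_\ell\lambda_\ell|\theta_\ell|\le\Theta/4$. Then, with probability at least $1-2e^{-\Theta/32}$, we have $\hat\theta\ne0$ and
\[
\frac{\ip{\hat\theta}{\theta}}{\|\hat\theta\|_2}\ge\frac{\Theta}{8\sqrt{\Theta+d}}.
\]
\end{lemma}

\subsection{Second Moments of Likelihood Ratios}

\begin{lemma}\label{l:chi}
In the setting of Section \ref{sec:opt}, let $\Delta\ge18$.
\begin{enumerate}
\item[(i)] If $\Pi$ is a point mass at $\varphi\in\mathcal S$, then $\log\E_0\Lambda^2_{2\Delta}\le12\Delta\kappa$.
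\item[(ii)] Take $s\ge2\Delta\kappa$ disjoint groups of $q$ multipoles each. Independently in each group, let $\Pi$ choose a uniform multipole $\ell$ and a uniform sign, and set $\varphi_\ell=\pm\sqrt{\kappa/(s(2\ell+1))}$. All other coefficients are zero. Then $|\varphi_\ell|\le1/6$, $\sum_\ell(2\ell+1)\varphi_\ell^2=\kappa$, and
\[
\log\E_0\Lambda_{2\Delta}^2\le C_*\frac{(\Delta\kappa)^2}{sq},\qquad C_*=4e^{54}.
\]
\end{enumerate}
\end{lemma}

\section{Proofs}\label{app:proofs}

\subsection{Proofs of Appendix \ref{app:aux}}

We repeatedly use the fact that the eigenvalues of a Toeplitz covariance matrix lie between the minimum and the maximum of its symbol.

\subsubsection{Lemma \ref{l:lip}}

Consider two causal coefficient vectors $\bm\phi,\tilde{\bm\phi}$ satisfying \eqref{eq:mu}. Autocorrelations do not depend on the innovation variance, so we take it to be one. Let $F(z)=1-\sum_j\phi_jz^j$, and let $f=|F|^{-2}\in[\mu^{-1},\mu]$ on the unit circle. The autocovariances $\Gamma(u)$ are the Fourier coefficients of $f$, and $r=\Gamma/\Gamma(0)$. Tildes denote the same objects for $\tilde{\bm\phi}$. Since $\Gamma(0)\in[\mu^{-1},\mu]$, every autocorrelation matrix has eigenvalues at least $\mu^{-2}$. In particular $|r(j)|\le1-\mu^{-2}$ for $j\ne0$, and hence
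\begin{equation}\label{eq:arcsin}
|r(j)-\tilde r(j)|\le|\arcsin r(j)-\arcsin\tilde r(j)|\le\mu|r(j)-\tilde r(j)|.
\end{equation}

Put $\epsilon(u)=\{\tilde r(u)-r(u)\}\mathbf 1\{|u|\le p\}$ and $\tilde P=(\tilde r(i-j))_{i,j\le p}$. The two systems of Yule--Walker equations give
\[
\big(\tilde P(\tilde{\bm\phi}-\bm\phi)\big)_i=\epsilon(i)-\sum_{j=1}^p\phi_j\,\epsilon(i-j),\qquad i=1,\dots,p.
\]
By Parseval's identity, the right side has squared norm at most $\mu\|\epsilon\|_2^2$. Therefore
\begin{equation}\label{eq:low}
\|\tilde{\bm\phi}-\bm\phi\|_2^2\le2\mu^5\sum_{j=1}^p\{\tilde r(j)-r(j)\}^2.
\end{equation}

Conversely, $|f-\tilde f|\le2\mu^{5/2}|F-\tilde F|$, so $\|\Gamma-\tilde\Gamma\|_2\le2\mu^{5/2}\|\bm\phi-\tilde{\bm\phi}\|_2$. As $\|\tilde\Gamma\|_2\le\mu$,
\begin{equation}\label{eq:up}
\|r-\tilde r\|_2\le\mu\|\Gamma-\tilde\Gamma\|_2+\mu^3|\Gamma(0)-\tilde\Gamma(0)|\le4\mu^{11/2}\|\bm\phi-\tilde{\bm\phi}\|_2.
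\end{equation}
The first claim follows from \eqref{eq:arcsin}--\eqref{eq:up} and $(2\ell+1)/5\le g_\ell\le2\ell+1$. For the second, take $\tilde{\bm\phi}=0$ and use Condition \ref{c:nuc}. \qed

\subsubsection{Lemma \ref{l:dev}}

We use Theorem 1(i) of \cite{CDP} in the following form. Let $(V_1,\dots,V_N)$ be a centered Gaussian vector with block covariance matrix $\Sigma=(\Sigma_{ab})$, and suppose that $\Sigma\preceq q\operatorname{diag}(\Sigma_{11},\dots,\Sigma_{NN})$. Then, for non-negative measurable $f_a$,
\[
\E\prod_af_a(V_a)\le\prod_a\big(\E f_a(V_a)^q\big)^{1/q}.
\]

Fix $(\ell,m)$, and divide $a_{\ell,m}(t)$ by $(C^{(k)}_{\ell;Z})^{1/2}$ on the $k$-th segment. This changes no sign. The resulting vector has a block diagonal covariance matrix with Toeplitz blocks, whose eigenvalues lie in $[\mu^{-1},\mu]$. The inequality therefore applies with $q=\mu^2$ to any family of disjoint pairs of coordinates.

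Let $Z_t$ be the centered version of $\sign(a_{\ell,m}(t)a_{\ell,m}(t-j))$. Hoeffding's lemma gives $\E e^{zZ_t}\le e^{z^2/2}$. Split the times into two classes by the parity of $\lfloor t/j\rfloor$. Within a class $J$ the pairs $\{t-j,t\}$ are disjoint, so
\[
\E\exp\Big(2\sum_{t\in J}c_tZ_t\Big)\le\prod_{t\in J}\big(\E e^{2\mu^2c_tZ_t}\big)^{1/\mu^2}\le\exp\Big(2\mu^2\sum_{t\in J}c_t^2\Big).
\]
By Cauchy--Schwarz, $\E\exp(\sum_tc_tZ_t)\le\exp(\mu^2\sum_tc_t^2)$. Take $c_t=c_{\ell,t}/\sqrt{2\mu^2g_\ell}$ and multiply over the independent series $(\ell,m)$, $m\in G^i_\ell$. This proves the first claim.

It follows that $P(|X_\ell-\E X_\ell|>\lambda_\ell/\sqrt2)\le2e^{-\lambda_\ell^2/4}$, which is summable in $\ell$. Also $\E X_\ell\to0$ by \eqref{eq:mean} and Lemma \ref{l:lip}. The Borel--Cantelli lemma gives the second claim, since there are countably many windows and rules. \qed

\subsubsection{Lemma \ref{l:max}}

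Let $S_u=\varepsilon_1+\dots+\varepsilon_u$, let $a\ge0$ be an integer, and let $y\ge1$. For $0\le i\le a$, divide $[1,2^a]$ into $2^i$ intervals of equal length. Except on an event of probability at most $\sum_i2^{i+1}e^{-y-2i}\le3e^{-y}$, the sum over each interval of level $i$ is at most $\{2^{a-i}(2y+4i)\}^{1/2}$ in absolute value. Each $S_u$ with $u\le2^a$ is a sum over at most one interval per level, and $\sum_{i\ge0}2^{-i/2}\sqrt{2+4i}\le12$. Hence
\[
P\Big(\max_{u\le2^a}|S_u|>12\sqrt{2^ay}\Big)\le3e^{-y}.
\]
Put $y_0=g^2x/576$. We may assume $y_0\ge1$, since otherwise the claim is trivial. If $|S_u|\ge gu$ with $u\ge x$ and $2^{a-1}<u\le2^a$, then $2^a\ge x$ and the last event occurs with $y=g^22^a/576$. Summing over such $a$ gives at most $3\sum_{i\ge0}e^{-2^iy_0}\le5e^{-y_0}$. \qed

\subsubsection{Lemma \ref{l:oracle}}

Since $|\hat\theta_\ell-X_\ell|\le\lambda_\ell$, we have $\ip{\hat\theta}\theta\ge\Theta+\ip\xi\theta-\Theta/4$. Moreover, $P(\ip\xi\theta<-\Theta/4)\le e^{-\Theta/32}$. Outside this event, $\ip{\hat\theta}\theta\ge\Theta/2$.

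Let $\zeta_\ell=(|\xi_\ell|-\lambda_\ell)_+$, so that $|\hat\theta_\ell|\le|\theta_\ell|+\zeta_\ell$. For an independent standard normal $Z$,
\[
\E e^{\xi_\ell^2/4}=\E e^{\xi_\ell Z/\sqrt2}\le\E e^{Z^2/4}=\sqrt2 .
\]
As $\zeta_\ell^2\le(\xi_\ell^2-\lambda_\ell^2)_+$, this gives $\E e^{\zeta_\ell^2/4}\le1+\sqrt2\,e^{-\lambda_\ell^2/4}$. Furthermore,
\[
\sum_{\ell\ge1}e^{-\lambda_\ell^2/4}\le d+\sum_{\ell\ge d}\Big(\frac d{e\ell}\Big)^2\le(1+2e^{-2})d\le\sqrt2\,d .
\]
By independence, $\E e^{\|\zeta\|_2^2/4}\le e^{2d}$. Thus $\|\zeta\|_2^2\le8d+\Theta/8$ except with probability $e^{-\Theta/32}$, and then $\|\hat\theta\|_2^2\le2\Theta+2\|\zeta\|_2^2\le16(\Theta+d)$. The two bounds give the claim. \qed

\subsubsection{Lemma \ref{l:chi}}

Let $N=2\Delta$ and $|\varphi|\le1/6$. The covariance matrix of $N$ consecutive values of a scalar AR(1) process with coefficient $\varphi$ is $I+M_\varphi=(\varphi^{|t-t'|}/(1-\varphi^2))_{t,t'}$. Its symbol lies between $(1+|\varphi|)^{-2}$ and $(1-|\varphi|)^{-2}$, so $\|M_\varphi\|_{\rm op}\le3|\varphi|\le1/2$. Let $\Lambda^\varphi$ be its likelihood ratio with respect to $N(0,I)$. For $\sigma=\pm1$, Gaussian integration and the power series of the logarithm give
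\[
\log\E_0[\Lambda^\varphi\Lambda^{\sigma\varphi}]=-\tfrac12\log\det(I-M_\varphi M_{\sigma\varphi})\le\tfrac12\operatorname{tr}(M_\varphi M_{\sigma\varphi})+\tfrac{81}2N\varphi^4 .
\]
The trace equals $\sum_{t,t'}\sigma^{|t-t'|}M_\varphi(t,t')^2$. The terms with $t-t'$ odd sum to $\sigma$ times a number in $[0,9N\varphi^2]$. The other terms sum to at most
\[
\frac{N}{(1-\varphi^2)^2}\Big(\varphi^4+\frac{2\varphi^4}{1-\varphi^4}\Big)\le4N\varphi^4 .
\]
Now let $\Lambda^\varphi_\ell$ be the product of these ratios over the $2\ell+1$ series of multipole $\ell$, and put $z=N(2\ell+1)\varphi^2$. We obtain
\begin{equation}\label{eq:cross}
\log\E_0[\Lambda_\ell^\varphi\Lambda_\ell^{\sigma\varphi}]\le\sigma u+43z\varphi^2,
\end{equation}
where $u\in[0,9z/2]$ depends neither on $\sigma$ nor on the sign of $\varphi$. For $\sigma=1$ the bound is at most $6z$. Summing over $\ell$ proves (i).

In (ii), each chosen multipole has $z=2\Delta\kappa/s\le1$ and $\varphi_\ell^2\le z/(2\Delta)\le1/36$. Consider two independent draws from $\Pi$ within one group. If they choose different multipoles, the product of their likelihood ratios has expectation one. If they choose the same multipole, then \eqref{eq:cross} bounds the expectation, averaged over the signs, by $\cosh(9z/2)e^{43z^2}\le e^{54z^2}$. The group therefore contributes a factor of at most
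\[
1+\frac{e^{54z^2}-1}q\le\exp\Big(\frac{e^{54}z^2}q\Big).
\]
Multiplying over the $s$ groups proves (ii). \qed

\subsection{Proof of Proposition \ref{p:scores}}\label{app:scores}

With $A$ from Lemma \ref{l:lip}, we take $C_0=2^9A^{3/2}$, $C_1=2^{40}A^2$ and $c_1=2^{-10}/A$.

\emph{Part (i).} If $d=0$, the vector $w$ is deterministic. If $d\ge1$, it is supported on $\ell\ge1$ and depends only on the series with $\ell\ge1$ and $m\in G^1_\ell$. In both cases it is independent of the coordinates of $U^2_j$ that it multiplies. By Lemma \ref{l:dev}, each inequality in (i) fails with probability at most $2e^{-h\gamma(h,d)^2/2}$. There are at most $n/h$ windows of scale $h$, and $h\le n/6$. Also $\sum_{d\ge0}\omega(d)=2$. So (i) fails with probability at most
\[
\sum_h\frac nh\sum_{j,d}4\cdot\frac{\delta\,\omega(d)h^2}{8pn^2}=\delta\sum_h\frac hn\le\frac\delta3 .
\]

\emph{Part (ii).} Fix $k$ and a window in $\mathcal W_k$, and put $v_j=\nu^{(k)}_j-\nu^{(k-1)}_j$. By \eqref{eq:mean} and \eqref{eq:sides}, the difference $\bar U^i_j(B^+)-\bar U^i_j(B^-)$ has mean $v_j$. We claim that, except with probability $2e^{-8\psi_k}$, some rule with $d\in\{0,d_k\}$ has
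\begin{equation}\label{eq:signal}
\ip w{v_j}^2\ge\frac1{2^{17}A^2\rho_k}.
\end{equation}

If $\|\bm D^{(k)}_0\|_2^2\ge\kappa_k/2$, Lemma \ref{l:lip} gives a lag $j$ with $v_{0,j}^2\ge\kappa_k/(2Ap)\ge1/(2A\rho_k)$. The rule $(j,0)$ then satisfies \eqref{eq:signal}.

Otherwise there is a lag $j$ with $V:=\sum_{1\le\ell<L}v_{\ell,j}^2\ge\kappa_k/(2Ap)$. We apply Lemma \ref{l:oracle} to the rule $(j,d_k)$, with $\theta_\ell=\sqrt{h/2}\,v_{\ell,j}$ and $\Theta=hV/2$. The noise assumption holds by Lemma \ref{l:dev} and the independence of the multipoles. By Lemma \ref{l:lip}, \eqref{eq:adm} and $\sqrt{\Delta_k}\le16\sqrt h$,
\[
\sum_\ell\lambda_\ell|\theta_\ell|\le2\sqrt{hA}\;\mathcal T_k(d_k)\le\frac{h\kappa_k}{16Ap}\le\frac\Theta4 .
\]
By Condition \ref{c:snr} and $\rho_k\ge p/\kappa_k$,
\[
\Theta\ge\frac{\Delta_k\kappa_k}{2^{10}Ap}\ge\frac{C_1\psi_k}{2^{10}A}\ge256\,\psi_k .
\]
So, except with probability $2e^{-8\psi_k}$,
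\[
\ip w{v_j}^2\ge\frac2h\cdot\frac{\Theta^2}{64(\Theta+d_k)}=\frac V{64(1+d_k/\Theta)}\ge\frac1{2^{17}A^2\rho_k}.
\]
This proves the claim. Since $\psi_k\ge\log2$ and $\sum_k\Delta_k\le n$, the total failure probability over all $k$ and all windows in $\mathcal W_k$ is at most
\[
\sum_k36e^{-8\psi_k}\le\frac{36}{128}\sum_k\frac{\delta\Delta_k}n\le\frac\delta3 .
\]

Let $\mathcal E$ be the event on which (i) and all the inequalities \eqref{eq:signal} hold. For $h>\Delta_k/256$ and $d\in\{0,d_k\}$,
\[
\gamma(h,d)^2\le\frac{512}{\Delta_k}(19\log2+2\psi_k)\le\frac{2^{14}\psi_k}{\Delta_k}\le\frac1{2^{26}A^2\rho_k}.
\]
On $\mathcal E$, the rule in \eqref{eq:signal} therefore has
\[
Q\ge|\ip w{v_j}|-8\gamma(h,d)\ge\frac{2^{-9}-2^{-10}}{A\sqrt{\rho_k}}=\frac{c_1}{\sqrt{\rho_k}}.
\]
Finally, (i) gives $Q\le\|v_j\|_2-4\gamma(h,d)$ for every rule. Only finitely many rules can then have a positive score, so the maximum is attained. \qed

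\subsection{Proof of Proposition \ref{p:count}}

We work on $\mathcal E$. If a window lies within one segment, then \eqref{eq:mean} and Proposition \ref{p:scores}(i) give $|y^+-y^-|\le2\gamma(h,d)$ for every rule. Hence every active window contains one of $\eta_1,\dots,\eta_K$.

Let $h_k$ be the largest scale not exceeding $\Delta_k/128$, which exists because $\Delta_k\ge128p$. There is a window of this scale in $\mathcal W_k$, and it is active. By the construction in Step 1, it meets a kept window of scale at most $h_k$, possibly itself. All points of that kept window are within $10h_k<\Delta_k$ of $\eta_k$. So it contains no other change point and, being active, it contains $\eta_k$.

The kept windows are disjoint and each contains a change point. They are therefore in one-to-one correspondence with the change points. Thus $\hat K=K$ and $|\tilde\eta_k-\eta_k|\le3h_k\le3\Delta_k/128$.

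Each gap $\tilde\eta_{k+1}-\tilde\eta_k$ is then between $61/64$ and $67/64$ times the true gap. The $k$-th window of Step 2 consequently has $\Delta_k/17<h<\Delta_k/7$ and $|b-\eta_k|\le h/2+3\Delta_k/128\le h$. It belongs to $\mathcal W_k$. \qed

\subsection{Proof of Proposition \ref{p:loc}}

On $\mathcal E$, consider the objects selected in Step 2. Put $G=y^+-y^-$ and $g=c_1/(6\sqrt{\rho_k})$. Propositions \ref{p:scores} and \ref{p:count} give $G\ge6\gamma(h,d)+6g$. By Proposition \ref{p:scores}(i),
\[
\ip w{\nu_j^{(k-1)}}-\tau\le\gamma(h,d)-G/3\le-g,\qquad\ip w{\nu_j^{(k)}}-\tau\ge G/3-\gamma(h,d)\ge g .
\]
The two candidates for $\tau$ are $G/3$ apart, so $|\tau|\ge G/6\ge g$.

Put $s^*=\eta_k+j\mathbf 1\{\tau>0\}$. It lies in $[b-h,b+2h]$ because $j\le h$, and $\hat\eta_k-\eta_k=\hat s_k-s^*$. For $t\in[\eta_k,\eta_k+j)$ we have $\E U^3_j(t)=0$. Hence, for all $t\in[b-h,b+2h)$,
\[
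\ip w{\E U^3_j(t)}-\tau\ \begin{cases}\le-g,&t<s^*,\\ \ge g,&t\ge s^*.\end{cases}
\]
Let $\varepsilon_t=\ip w{U^3_j(t)-\E U^3_j(t)}$ for $j<t\le n$, and $\varepsilon_t=0$ otherwise. Compare the objective of Step 2 at $\hat s_k$ and at $s^*$. If $|\hat s_k-s^*|\ge x$, this comparison shows that, for some integer $u\ge x$,
\begin{equation}\label{eq:bad}
\Big|\sum_{t=s^*}^{s^*+u-1}\varepsilon_t\Big|\ge gu\qquad\text{or}\qquad\Big|\sum_{t=s^*-u}^{s^*-1}\varepsilon_t\Big|\ge gu .
\end{equation}

The window, the rule, $w$ and $s^*$ are functions of the series with $m\in G^1_\ell\cup G^2_\ell$. If the selected rule has $d\ge1$, then $\varepsilon_t$ involves $U^3_{\ell,j}$ only for $\ell\ge1$, and these variables are independent of those series. Conditioning on those series and applying Lemmas \ref{l:dev} and \ref{l:max} in both directions, we find that $d\ge1$ and \eqref{eq:bad} occur together with probability at most $10e^{-g^2x/576}$.

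If $d=0$, then $\varepsilon_t$ is, up to sign, one of the $p$ fixed sequences $U^3_{0,j}(t)-\E U^3_{0,j}(t)$, and $s^*\in\{\eta_k,\eta_k+j\}$. A union bound over the lag, the value of $s^*$ and the direction gives probability at most $20p\,e^{-g^2x/576}$. Adding the two cases proves the claim with $C_2=36\cdot576/c_1^2$. \qed

\subsection{Proof of Proposition \ref{p:prior}}

Put $\Theta=\Delta\kappa$, so that $\Delta/\rho_*=\Theta^2/(\Theta+d_*)$. If $\Theta\le1/24$, a point mass gives $H\le1/2$ by Lemma \ref{l:chi}(i). Assume now that $\Theta>1/24$, and let $s=\lceil2\Theta\rceil\le26\Theta$.

If $d_*<52s$, then $d_*\le1352\,\Theta$. A point mass gives $H\le12\Theta\le12\cdot1353\,\Delta/\rho_*$.

If $d_*\ge52s$, let $q=\lfloor d_*/(52s)\rfloor$, so that $d_*/104\le sq\le d_*/52$. Use the prior of Lemma \ref{l:chi}(ii) on the multipoles $\ell<sq$, all of which are observed. They have $2\ell+1\le d_*/26$, so every draw satisfies
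\[
\sum_\ell(2\ell+1)^{1+\beta}|\varphi_\ell|\le\sqrt{s\kappa}\,\Big(\frac{d_*}{26}\Big)^{1/2+\beta}\le\sqrt{\Delta\kappa^2}\;d_*^{1/2+\beta}\le R .
\]
The prior is thus supported on $\mathcal S$. Since $d_*\ge\Theta$, we get $H\le104\,C_*\Theta^2/d_*\le208\,C_*\Delta/\rho_*$. \qed

\subsection{Proof of Theorem \ref{th:minimax}}\label{app:minimax}

\subsubsection{Part (a)}

Let $d$ be the smallest element of $\{1,2,4,\dots\}$ with $d\ge C_0^2p^2d_*$. If $d_*=L$, then $\mathcal T_k(d)=0$. Otherwise, the inequality $\log(e\ell/d)\le(2\ell+1)/d$ gives
\[
\mathcal T_k(d)\le d^{-1/2-\beta}R\le\frac{\kappa\sqrt\Delta}{C_0p}.
\]
So $d$ is admissible for every change point of every model in $\mathcal C$. The hypothesis implies $\Delta\kappa\ge1$, and $d\le1+2C_0^2p^2d_*$. Hence $\rho_k\le C(p,\mu)\rho_*$.

If $\omega$ is the point mass at $d$, then $\psi_k\le\psi+\log p$. For the default $\omega$, we have $\psi_k\le\psi+\log p+2\log(2+\log_2d)$. Since $\psi\ge1$, Condition \ref{c:snr} holds in both cases when $C$ is large enough, and Theorem \ref{th:main} applies.

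\subsubsection{Part (b)}

In this part and the next, we take $c=1/(8C_3)$ and the prior of Proposition \ref{p:prior}.

Place $M=\lfloor n/(2\Delta)\rfloor-1\ge n/(6\Delta)$ disjoint intervals of length $2\Delta$ in $[\Delta+1,n-\Delta]$. Choose one of them uniformly, make it a $\varphi$-segment with $\varphi\sim\Pi$, and let the remaining observations be white noise. Each such model lies in $\mathcal C$ and has $K=2$, while $P_0\in\mathcal C$ has $K=0$.

Let $\bar P$ be the mixture. Under $P_0$, its likelihood ratio $\bar\Lambda$ is an average of $M$ independent copies of $\Lambda_{2\Delta}$. The hypothesis gives $H\le\psi/2$, and so
\[
\E_0\bar\Lambda^2\le1+\frac{e^{\psi/2}}M\le1+6\sqrt{\frac\Delta{n\delta}}\le1+\frac3{\sqrt\delta}.
\]
If $P_0(\hat K\ne0)\le\delta$, then Cauchy--Schwarz yields $\bar P(\hat K=2)\le(\delta+3\sqrt\delta)^{1/2}\le5/8$. Some model in the mixture then has $P(\hat K\ne2)\ge3/8>\delta$.

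\subsubsection{Part (c)}

Let $\chi=\log(K/\delta)\ge4$ and $u=\lfloor\min\{\Delta,c\rho_*\chi\}\rfloor$. We may assume $u\ge1$.

Consider a cell of $3\Delta$ consecutive times. For $\Delta\le t\le2\Delta$, let $\bar P_t$ be the law of the cell when its first $t$ observations form a $\varphi$-segment with $\varphi\sim\Pi$ and the rest are white noise. Its likelihood ratio is $\Lambda_t$, a function of the first $t$ observations. These observations have the same law under $\bar P_t$ and $\bar P_{t+u}$. Writing $\mathcal H(t)=\mathrm{KL}(\bar P_t\,\|\,P_0)$, we obtain
\[
\mathrm{KL}(\bar P_{t+u}\,\|\,\bar P_t)=\mathcal H(t+u)-\mathcal H(t).
\]
In particular $\mathcal H$ is non-negative and non-decreasing, and Jensen's inequality gives $\mathcal H(2\Delta)\le H$. The interval $[\Delta,2\Delta]$ contains $\lfloor\Delta/u\rfloor\ge\Delta/(2u)$ consecutive steps of length $u$. One of them, from $t$ to $t+u$, therefore satisfies
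\[
\mathrm{KL}(\bar P_{t+u}\,\|\,\bar P_t)\le\frac{2uH}\Delta\le\max\Big\{1,\frac{2C_3u}{\rho_*}\Big\}\le\frac\chi4 .
\]
We use the inequality $\int\min(dP,dP')\ge\frac12e^{-\mathrm{KL}(P\|P')}$ \cite[Lemma 2.6]{Tsy}. It shows that the Bayes error between $\bar P_t$ and $\bar P_{t+u}$, with equal prior weights, is at least $\frac14(\delta/K)^{1/4}$.

Now take $M=\lceil K/2\rceil$ consecutive cells, starting at time $1$ if $K$ is odd and at time $\Delta+1$ if $K$ is even. They fit in $[1,n]$ because $n\ge2(K+1)\Delta$. Fill the remaining times with white noise. Independently in each cell, draw $\varphi\sim\Pi$ and let a fair bit choose between the lengths $t$ and $t+u$. Every resulting model is in $\mathcal C$ and has exactly $K$ change points.

An estimate whose errors are all smaller than $u/2$ determines all the bits. The posterior law of the bits factorizes over the cells, so the probability of guessing all of them is at most
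\[
\Big(1-\frac14\Big(\frac\delta K\Big)^{1/4}\Big)^M\le e^{-\delta^{1/4}/8}\le e^{-2\delta}<1-\delta,
\]
where we used $\delta\le1/64$. This proves (c). \qed

\subsection{Proof of Proposition \ref{p:adapt}}

For each $d\in\{2^{I+1},\dots,2^{2I}\}$, define
\[
\Theta=\sqrt{\frac{d\log I}{8C_*}},\qquad\kappa=\frac\Theta\Delta,\qquad R=\sqrt{3\Delta\kappa^2}\,(2d)^{1/2+\beta},
\]
and put $s=\lceil2\Theta\rceil$ and $q=\lfloor d/(2s)\rfloor$. For large $I$ we have $\Theta\ge1$ and $s\le3\Theta\le d/2$, so $d/4\le sq\le d/2$. The corresponding class has $2d\le d_*\le6d$. For large $I$, this gives
\[
\frac\Delta{\rho_*}=\frac{\Theta^2}{\Theta+d_*}\ge\frac{\log I}{56\,C_*}\ge\frac{\log\log d_*}{112\,C_*}.
\]

Use the prior of Lemma \ref{l:chi}(ii) on $sq$ multipoles of the band $[d/2,d)$. Its draws lie in $\mathcal S$, because $\sqrt{s\kappa}\,(2d)^{1/2+\beta}\le R$. Moreover, $\log\E_0\Lambda_{2\Delta}^2\le4C_*\Theta^2/d=\frac12\log I$.

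Choose $d$ uniformly, place the $\varphi$-segment on $[\Delta+1,3\Delta]$, and let the remaining observations be white noise. Call the mixture $\bar P$. The $I$ bands are disjoint, so their likelihood ratios are independent under $P_0$. The likelihood ratio of $\bar P$ thus has second moment at most $1+I^{-1/2}\le2$. If $P_0(\hat K\ne0)\le1/8$, Cauchy--Schwarz gives $\bar P(\hat K=2)\le1/2$, and some model in the mixture has $P(\hat K\ne K)\ge1/2$. \qed

\end{document}
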